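\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,array}
\usepackage[toc,page]{appendix}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\estab}{\varepsilon_{\text{stab}}}
\newcommand{\eopt}{\varepsilon_{\text{opt}}}
\newcommand{\erisk}{\varepsilon_{\text{risk}}}
\newcommand{\einf}{\varepsilon_{\text{infl}}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Limits of Uniform Stability:\\ A Tight $n^{-1/3}$ Barrier for All Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform stability is the standard tool for bounding the generalization error of stochastic gradient descent (SGD), and it is valued because it works where uniform convergence fails. Its tightness has mostly been studied one algorithm at a time. We ask about the method itself: if the algorithm may be chosen freely, can a stability argument always prove the rate that uniform convergence proves?

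We show that it cannot, and we determine the worst-case loss. There is a convex problem with bounded linear losses and Rademacher complexity $O(n^{-1/2})$ on which every algorithm has uniform stability plus optimization error $\Omega(n^{-1/3})$. On this problem every rate-optimal algorithm has uniform stability $\Omega(1)$. More generally, for $0<a\le 1/2$ the rate $n^{-a}$ degrades to $n^{-a/(1+a)}$, and subsampling shows that it never degrades further. The barrier also appears on the unit ball of a normed space, and for smooth Lipschitz non-convex losses on the Euclidean ball on which SGD has excess risk $O(n^{-1/2})$. Finally, we show that improper prediction removes the barrier: every class of bounded real-valued functions has an improper uniformly stable learner that matches its Rademacher bound up to a factor $O(\log^2 n)$.
\end{abstract}

\section{Introduction}

Models trained by \emph{stochastic gradient descent} (SGD) often generalize better than their size would suggest. Hardt, Recht and Singer~\cite{hardt} explained this through \emph{uniform stability}~\cite{be}, the largest change in the loss at a test point that can be caused by replacing one training point. The excess risk of any algorithm is at most its stability $\estab$ plus its optimization error $\eopt$. For smooth Lipschitz convex losses on a Euclidean ball, a tuned SGD makes both terms $O(n^{-1/2})$ with $n$ samples. This is optimal, and it holds even where uniform convergence fails~\cite{ssss}.

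Zhang et al.~\cite{source} asked how far this method can be pushed. They proved that the stability bounds for SGD are tight for convex losses, and that SGD with a constant step size can be exponentially unstable for non-convex losses. Such results concern one algorithm. They leave open the possibility that a regularized, noisy or entirely different algorithm is just as accurate and far more stable.

There is good reason to expect this. Every learnable problem has a stable learner~\cite{ssss}. In Euclidean convex optimization, and up to logarithms in binary classification~\cite{df}, some stable learner even attains the optimal rate. To study the general case we consider the best bound that the method can \emph{certify},
\[
\Cert_n=\inf_{\A}\ \big(\estab(\A)+\eopt(\A)\big),
\]
where the infimum is over all randomized algorithms, with no limit on computation.

\begin{table}[ht]
\centering
\caption{The best bound $\Cert_n$ provable by uniform stability, in the worst case over problems of each kind that are learnable at rate $n^{-1/2}$. [H] is \cite{hardt}, [D] is \cite{df}, [S] is the subsampling argument of \cite{ssss}, and * marks this paper. In the last column the class has Rademacher complexity $O(n^{-1/2})$.}
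\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textit{Problem} & Convex, & Binary & Convex, & Smooth non-convex, & Real-valued,\\
 & Euclidean & classification & any norm & Euclidean & improper\\
\hline
\textit{Upper} & $O(n^{-1/2})$ [H] & $\tilde O(n^{-1/2})$ [D] & $O(n^{-1/3})$ [S] & $O(n^{-1/3})$ [S] & $\tilde O(n^{-1/2})$*\\
\hline
\textit{Lower} & $\Omega(n^{-1/2})$ & $\Omega(n^{-1/2})$ & $\Omega(n^{-1/3})$* & $\Omega(n^{-1/3})$* & $\Omega(n^{-1/2})$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Our results:} We prove a) a lower bound for all algorithms that matches the general upper bound, b) versions of it for normed balls and for a Euclidean problem that SGD solves, and c) an upper bound showing that improper prediction escapes it. Table~\ref{tab} summarizes them.

\subsection{Convex Loss}

Any learner can be made stable by running it on $k$ random training points. If its rate is $k^{-1/2}$, this certifies $O(k^{-1/2}+k/n)$, which is $O(n^{-1/3})$ for the best $k$. The procedure ignores almost all of the data, so it looks wasteful.

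\medskip
\noindent\textbf{Question 1:} Can subsampling always be improved? In particular, can uniform stability match the Rademacher bound, at least for convex losses?

\medskip
\noindent\textbf{Result 1:} No. One fixed problem with linear losses has Rademacher complexity $O(n^{-1/2})$ and $\Cert_n=\Theta(n^{-1/3})$ for all $n$. Every empirical risk minimizer learns it at the optimal rate, yet every algorithm with that rate has $\estab=\Omega(1)$. Subsampling is also optimal in the worst case at every slower rate (Theorem~\ref{thm:main} and Corollary~\ref{cor}).

\medskip
\noindent\textbf{Result 2:} Up to logarithms, the same gap occurs for $1$-Lipschitz linear losses on the full unit ball of a finite-dimensional normed space (Theorem~\ref{thm:ball}).

\subsection{Non-Convex Loss}

For non-convex losses one might hope to replace SGD by a stable algorithm of the same accuracy.

\medskip
\noindent\textbf{Result 3:} There are bounded, $2$-Lipschitz, $2$-smooth quadratic losses on the Euclidean unit ball for which this is impossible. Constant step size SGD has excess risk $O(n^{-1/2})$ for all large $T$, while every algorithm with the same guarantee has $\estab=\Omega(1)$ (Theorem~\ref{thm:sgd}).

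\medskip
In these results the algorithm returns a feasible parameter, as in~\cite{hardt,ssss,source}. In supervised learning it may instead return any predictor.

\medskip
\noindent\textbf{Question 2:} Does this freedom help?

\medskip
\noindent\textbf{Result 4:} Yes. For every bounded real-valued class and every Lipschitz loss, convex or not, an improper algorithm certifies the Rademacher bound up to a factor $O(\log^2 n)$ (Theorem~\ref{thm:improper}).

\section{Related Works}

Uniform stability was introduced in~\cite{be}, and nearly optimal high-probability bounds for it appear in~\cite{fv,bkz}. Lower bounds on the stability of SGD are given in~\cite{bassily,source}, and lower bounds on the excess risk of gradient methods in~\cite{ztz,bl}. Data-dependent stability of SGD is studied in~\cite{kl,source}. Failures of uniform convergence are known from~\cite{ssss,nk}. Our results go in the opposite direction, so neither method dominates the other.

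Shalev-Shwartz et al.~\cite{ssss} proved that learnability is equivalent to the existence of a stable approximate empirical minimizer. Their conversion loses a polynomial factor in the rate. Dwork and Feldman~\cite{dwf} used subsampling to learn a class of VC dimension $d$ to error $\varepsilon$ with stability $\gamma$ from $\tilde O(d/(\varepsilon^2\gamma))$ samples. Dagan and Feldman~\cite{df} improved this to $\tilde O(d/(\varepsilon\gamma)+d/\varepsilon^2)$. Theirs is the closest earlier work. Theorem~\ref{thm:main} rules out the corresponding improvement for general problems, and Theorem~\ref{thm:improper} extends it to improper real-valued prediction.

Outside Euclidean space, stable algorithms have been built from strongly convex regularizers~\cite{ak}. Bagging gives stability on average over the removed point~\cite{sbw}, which is weaker than uniform stability. Chen, Jin and Yu~\cite{cjy} bound $\estab+\eopt$ from below for all algorithms by the minimax risk. That approach cannot separate $\Cert_n$ from the minimax risk. We know of no earlier problem on which $\Cert_n$ exceeds the Rademacher complexity by a polynomial factor.

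Our construction borrows from metric geometry. The counting step in Lemma~\ref{lem:master} is the reason that graphs of large girth fail property~A~\cite{willett}, and it resembles the density argument for one-inclusion graphs~\cite{hlw}. The $\mathbb Z_2$-homology covers are used as in Arzhantseva, Guentner and \v{S}pakula~\cite{ags}. Lemma~\ref{lem:vc} builds on the small VC dimension of balls in trees~\cite{cev}. The norm in Theorem~\ref{thm:ball} is inspired by the interpolation spaces of Pisier and Xu~\cite{px}. Theorem~\ref{thm:improper} applies the method of~\cite{df}, a cover built from a subsample followed by the exponential mechanism~\cite{mt}, at every scale of a chaining.

\section{Preliminaries}

A \emph{problem} consists of a parameter set $W$, a sample space $Z$ and a loss $f:W\times Z\to[-1,1]$. For a distribution $\D$ on $Z$ and a sample $S=(z_1,\dots,z_n)$, the population and empirical risks are
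\[
F_\D(w)=\E_{z\sim\D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).
\]
An \emph{algorithm} $\A$ maps a sample and a random seed to a point of $W$. Two samples are \emph{twins} if they differ in at most one entry. All maps are assumed measurable. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Stability and errors]
For an algorithm $\A$ on $n$ samples, let
\begin{align*}
\estab(\A)&=\sup_{\text{twins }S,S'}\ \sup_z\ \E_\A\big|f(\A(S);z)-f(\A(S');z)\big|,\\
\eopt(\A)&=\sup_S\ \big(\E_\A F_S(\A(S))-\inf_W F_S\big),\\
\erisk(\A)&=\sup_\D\ \big(\E_{S\sim\D^n,\A}F_\D(\A(S))-\inf_W F_\D\big),
\end{align*}
where the two runs in the first line share their seed. Put $\Risk_n=\inf_\A\erisk(\A)$ and $\Cert_n=\inf_\A(\estab(\A)+\eopt(\A))$.
\end{definition}

\begin{definition}[Rademacher complexity]
With independent uniform signs $\sigma_i$, let
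\[
\Rad_n=\sup_{z_1,\dots,z_n}\E\sup_{w\in W}\frac1n\sum_{i=1}^n\sigma_if(w;z_i).
\]
For a class $\Hc$ of real functions, $\Rad_n(\Hc)$ is defined likewise, with $h(x_i)$ in place of $f(w;z_i)$.
\end{definition}

\noindent\textbf{Stability and generalization:} The stability bound~\cite{hardt,ssss} and the symmetrization bound are
\begin{equation}\label{eq:two}
\erisk(\A)\le\estab(\A)+\eopt(\A),\qquad \erisk(\A)\le2\Rad_n+\eopt(\A).
\end{equation}

Our lower bounds hold for a smaller quantity than $\estab$, in which the sample, the replaced position and the seed are all averaged inside the absolute value.

\begin{definition}[Influence]
Let $S^{I\leftarrow z'}$ be $S$ with a uniformly random entry replaced by $z'$. Define
\[
\einf(\A)=\sup_{\D,z',z}\Big|\E_{S\sim\D^n,I,\A}\big[f(\A(S^{I\leftarrow z'});z)-f(\A(S);z)\big]\Big|.
\]
\end{definition}

Clearly $\einf\le\estab\le2$. The influence is also at most the stability parameter of~\cite{hardt} and the uniform replace-one stability of~\cite{ssss}, so the lower bounds cover those definitions too.

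\section{Main Results}

We first treat linear losses, where we construct the hard problem and determine $\Cert_n$. We then turn to non-convex losses. The proofs are in the appendix, in the order of the statements.

\subsection{Convex Case}

The upper bound is the argument of~\cite{ssss}, with the size of the subsample left free.

\begin{lemma}[Subsampling]\label{lem:sub}
Every problem satisfies $\Cert_n\le\Risk_k+2k/n$ for all $k,n\ge1$.
\end{lemma}

For the lower bound, the hypotheses will be the vertices of a finite cubic ($3$-regular) graph that locally looks like a tree. Each vertex $g$ has a distribution $\D_g$, and adjacent vertices have distributions at total variation distance $1/m$. On $\D_g$, an accurate algorithm must return a mixture of vertices near $g$. Each edge has a test point, which asks on which side of that edge the mixture lies. A stable algorithm would have to give almost the same answer at both ends of every edge. This is impossible, because a vertex can move its mass across only one edge in total, and there are more edges than vertices. The difficulty is to arrange all this while keeping the Rademacher complexity small.

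Let $\Gamma$ be a finite simple cubic graph with a root $o$. For a set of edges $g$, let $\partial g$ be the set of vertices that have odd degree in $g$. Define a graph $\widehat\Gamma$ whose vertices are the edge sets $g$ with $\partial g=\{o\}\triangle\{b\}$ for some vertex $b=b(g)$. Join $g$ to $g\triangle\{e\}$ for each of the three edges $e$ at $b(g)$. Then $b(g\triangle\{e\})$ is the other end of $e$. So $\widehat\Gamma$ is a finite simple cubic graph, and $b:\widehat\Gamma\to\Gamma$ is a covering map.

\begin{lemma}[Colored graphs]\label{lem:color}
For every $m\ge4$ there are finite cubic graphs of arbitrarily large girth whose edges can be colored with $m$ colors so that every path with $m$ edges uses more than $m/16$ colors.
\end{lemma}

Fix integers $m\ge4$ and $R\ge10m$. Take such a graph $\Gamma$ with girth at least $10R$, and put
\[
G=\widehat\Gamma,\qquad d(g,h)=|g\triangle h|,\qquad \lambda=1-1/m,\qquad \tau=e^{-R/m}\le e^{-10}.
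\]
We use two kinds of data points.

\medskip
\noindent\textbf{Cells.} Let $g[i]$ be the set of edges of color $i$ in $g$. The \emph{cells} of $g$ are the $m$ pairs $(i,g[i])$, and $\D_g$ is the uniform distribution on them. Adjacent vertices of $G$ differ in exactly one cell. We say that $h$ is \emph{near} $g$ if $h[i]\ne g[i]$ for at most $m/16$ colors $i$.

\medskip
\noindent\textbf{Probes.} A \emph{probe} is a directed edge $(g,g')$ of $G$. Its value at $h\in G$ is
\begin{equation}\label{eq:probe}
q_{gg'}(h)=m\big(\lambda^{d(g,h)}-\lambda^{d(g',h)}\big)=
\begin{cases}\ \ \lambda^{d(g,h)}&\text{if }d(g',h)=d(g,h)+1,\\ -\lambda^{d(g',h)}&\text{if }d(g',h)=d(g,h)-1.\end{cases}
\end{equation}
The truncated value $\bar q_{gg'}(h)$ equals $q_{gg'}(h)$ if $\min\{d(g,h),d(g',h)\}\le R$, and equals $0$ otherwise. Both values lie in $[-1,1]$ and change sign when the edge is reversed. They differ by at most $\tau$.

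\begin{lemma}[Probes detect nearby hypotheses]\label{lem:div}
For all $g,h\in G$, the sum $\sum_{g'\sim g}q_{gg'}(h)$ is at least $-3\tau$, and it is at least $1/6$ if $h$ is near $g$. Consequently, if a nonnegative measure $\pi$ on $G$ has total mass at most $1$ and has mass at least $1/2$ near $g$, then
\[
\sum_{g'\sim g}\sum_h\pi(h)\,\bar q_{gg'}(h)\ge\frac1{15}.
\]
\end{lemma}

The next lemma shows that the probes cost almost nothing statistically, however large the graph is.

\begin{lemma}[Probes have bounded complexity]\label{lem:vc}
Take a disjoint union of graphs $G$ as above, with any values of $m$ and $R$. Set $\bar q_e(h)=0$ when the probe $e$ and the vertex $h$ belong to different graphs. Then the class of functions $e\mapsto\bar q_e(h)$, together with the zero function, has pseudo-dimension at most $16$.
\end{lemma}

We use two standard facts about $[-1,1]$-valued classes of pseudo-dimension at most $16$. For every probability measure $Q$ and every $0<\delta\le1$, such a class has a $\delta$-net in $L_2(Q)$ of size at most $(C/\delta)^C$~\cite[Theorem 2.6.7]{vw}. By Dudley's entropy bound~\cite[Corollary 2.2.8]{vw}, its Rademacher complexity is then at most $C/\sqrt n$.

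\begin{lemma}[From probes to instability]\label{lem:master}
Consider any problem whose sample space contains the cells and probes of $G$. For an algorithm $\A$ on $n$ samples, let $L_g(z)=\E_{S\sim\D_g^n,\A}f(\A(S);z)$. Suppose that
\[
\frac12\sum_{g'\sim g}\big(L_g(g,g')-L_g(g',g)\big)\ge\kappa\qquad\text{for every }g\in G.
\]
Then $\einf(\A)\ge\kappa m/(3n)$.
\end{lemma}

Call $\rho:\mathbb N\to(0,1]$ a \emph{rate} if $\rho(1)=1$, $\rho(n)$ is nonincreasing, and $\sqrt n\,\rho(n)$ is nondecreasing. The main examples are $\rho(n)=n^{-a}$ with $0<a\le1/2$.

\begin{thm}[Lower bound for convex losses]\label{thm:main}
For every rate $\rho$ there is a problem, with $W$ convex and $f(\cdot\,;z)$ linear, that has the following properties.
\begin{enumerate}
\item $\Rad_n\le C\rho(n)$ for all $n$.
\item For all $n\ge1$ and $m\ge4$, every algorithm on $n$ samples with $\erisk(\A)\le\rho(m)/32$ satisfies
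\[
\estab(\A)\ge\einf(\A)\ge\frac{m}{45\,n}.
\]
\end{enumerate}
\end{thm}

So an algorithm with the accuracy available from $\Theta(m)$ samples is no more stable, up to a constant, than one that reads only $m$ random training points.

\begin{cor}[The price of uniform stability]\label{cor}
Every problem with $\Risk_n=O(\rho(n))$ has $\Cert_n=O(\min_k\{\rho(k)+k/n\})$. The problem of Theorem~\ref{thm:main} has
\[
\Risk_n=\Theta(\rho(n)),\qquad\Rad_n=\Theta(\rho(n)),\qquad\Cert_n=\Theta\Big(\min_k\{\rho(k)+k/n\}\Big).
\]
For $\rho(n)=n^{-a}$ this gives $\Cert_n=\Theta(n^{-a/(1+a)})$, and every sequence of algorithms with $\erisk=O(n^{-a})$ has $\estab=\Omega(1)$.
\end{cor}

\begin{remark}
The on-average stability used in~\cite{kl,source} equals the expected generalization gap, so it is at most $2\Rad_n$ for every algorithm. On this problem it certifies the optimal rate. The data-dependent notion is therefore polynomially more powerful than the uniform one, even when each is applied to the algorithm that suits it best.
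\end{remark}

The set $W$ in Theorem~\ref{thm:main} is a simplex, and the losses form a special family. The gap survives when $W$ is the whole unit ball of a norm and all $1$-Lipschitz linear losses are allowed.

\begin{thm}[Lower bound on a unit ball]\label{thm:ball}
For all $n\ge m\ge4$ there is a finite-dimensional normed space with the following properties. Let $W$ be its unit ball, let $Z$ be the dual unit ball, and let $f(w;z)=\ip zw$.
\begin{enumerate}
\item $\Rad_k\le C(\log n)^{3/2}/\sqrt k$ for all $k\le n$.
\item Every algorithm on $n$ samples with $\erisk(\A)\le1/(66\sqrt m)$ has $\einf(\A)\ge m/(36n)$.
\end{enumerate}
For $n\ge8$ and $m=\lceil n^{2/3}\rceil$, this gives $\Risk_n\le C(\log n)^{3/2}n^{-1/2}$ and $\Cert_n\ge cn^{-1/3}$.
\end{thm}

\subsection{Non-Convex Case}

For convex $1$-Lipschitz losses on the Euclidean unit ball, regularization gives $\Cert_n=O(n^{-1/2})$~\cite{be,ssss}. Without convexity, the barrier appears in that geometry too. \emph{Projected SGD} iterates $w_{t+1}=\Pi(w_t-\alpha\nabla f(w_t;z_{i_t}))$, where the $i_t$ are independent and uniform in $\{1,\dots,n\}$ and $\Pi$ is the projection onto the ball. It returns a uniformly random one of $w_1,\dots,w_T$.

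\begin{thm}[SGD learns where stable algorithms cannot]\label{thm:sgd}
For every $m\ge4$ there are a dimension $N$ and a family of $2$-Lipschitz, $2$-smooth quadratic losses on the unit ball of $\mathbb R^N$, with values in $[-1,0]$, such that the following hold for every $n$.
\begin{enumerate}
\item For all $\alpha>0$ and $T\ge1$, projected SGD started at $w_1=N^{-1/2}(1,\dots,1)$ has
\[
\erisk\le\frac C{\sqrt n}+2\alpha+\frac{\log N}{4\alpha T}.
\]
\item Every algorithm with $\erisk(\A)\le1/(64\sqrt m)$ has $\einf(\A)\ge m/(90n)$.
\end{enumerate}
\end{thm}

With $\alpha=n^{-1/2}$ and any $T\ge n\log N$, SGD has excess risk $O(n^{-1/2})$. Choosing $m=\lceil n^{2/3}\rceil$ gives $\Cert_n=\Omega(n^{-1/3})$. Choosing $m=\lfloor cn\rfloor$ for a small $c$ shows that every algorithm with the guarantee of SGD, including SGD itself, has $\estab=\Omega(1)$.

We now allow improper prediction. Let $\Hc$ be a class of functions $\mathcal X\to[-1,1]$, for example a class of neural networks. Let $f(h;(x,y))=\ell(h(x),y)$, where $\ell$ is $1$-Lipschitz in its first argument. An \emph{improper} algorithm may return any function $\mathcal X\to[-1,1]$, and its errors are measured against the best member of $\Hc$. The first inequality in \eqref{eq:two} still holds.

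\begin{thm}[Upper bound for improper learning]\label{thm:improper}
For every such $\Hc$ and $\ell$ and every $n\ge2$, there is an improper algorithm with
\[
\estab(\A)+\eopt(\A)\le C(\log n)^2\big(\Rad_n(\Hc)+n^{-1/2}\big).
\]
The same bound holds for $\E_\A\sup_x|\A(S)(x)-\A(S')(x)|$, for all twins $S,S'$.
\end{thm}

The algorithm keeps an interval of allowed predictions at every $x$, and halves all the intervals in each round. Later rounds may depend on more of the data, but they can move the prediction only inside the current intervals. In Theorem~\ref{thm:main} this is impossible, because fitting the cells, whose losses are small, forces changes of constant size on the probes.

\section{Conclusion and Future Work}

We determined the worst-case power of uniform stability over all algorithms. For $0<a\le1/2$, a rate of $n^{-a}$ can be certified only as $n^{-a/(1+a)}$ in general, even for linear losses that converge uniformly at rate $n^{-a}$. So a theory of SGD that recovers the classical Rademacher rates on every problem cannot rest on uniform stability alone. For improper real-valued prediction, at most logarithmic factors are lost.

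Two questions remain. a) The dimension in our construction is a tower of exponentials in $m$. Is there a polynomial gap in dimension polynomial in $n$? b) The algorithm of Theorem~\ref{thm:improper} enumerates covers of the class. Can its guarantee be obtained with few calls to an empirical risk minimizer, or without the logarithms?

\begin{appendices}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sub}}]
Let $\A_0$ be an algorithm on $k$ samples. Given $S$, draw $k$ indices independently and uniformly, and run $\A_0$ on the selected points. These points are i.i.d.\ from the empirical distribution of $S$, so $\eopt\le\erisk(\A_0)$. On twin samples the two runs coincide unless the differing index is drawn. This has probability at most $k/n$, so $\estab\le2k/n$. Take the infimum over $\A_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:color}}]
By Erd\H{o}s and Sachs~\cite{es}, for each $t\ge3$ there is a cubic graph of girth at least $t$ with at most $2^{t+1}$ vertices. Take $t=m+1$. This graph has at most $2^{m+2}\cdot3\cdot2^{m-1}=6\cdot4^m$ paths with $m$ edges. Color the edges independently and uniformly. A union bound over sets of colors shows that a given path uses at most $m/16$ colors with probability at most $2^m16^{-m}$. Since $6\cdot4^m\cdot2^m\cdot16^{-m}=6\cdot2^{-m}<1$, a good coloring exists.

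Now let $\Gamma$ be a well-colored graph of girth greater than $m$. Give each edge of $\widehat\Gamma$ the color of its image in $\Gamma$. A path with $m$ edges in $\widehat\Gamma$ projects to a non-backtracking walk in $\Gamma$, which is a path because the girth exceeds $m$. So $\widehat\Gamma$ is well colored.

A cycle in $\widehat\Gamma$ projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of such a walk contain a cycle. Hence the girth of $\widehat\Gamma$ is at least twice the girth of $\Gamma$. Iterating makes the girth arbitrarily large.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:div}}]
The set $\partial(g\triangle h)=\{b(g)\}\triangle\{b(h)\}$ has at most two elements. A nonempty acyclic edge set with at most two vertices of odd degree is a single path. Therefore
\begin{equation}\label{eq:path}
\text{if $g\triangle h$ contains no cycle, then it is a path from $b(g)$ to $b(h)$.}
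\end{equation}
This applies whenever $d(g,h)<10R$. Following the path leads from $g$ to $h$ in $G$, and each step in $G$ changes one edge. So in this range $d$ is also the graph distance of $G$.

Write $d=d(g,h)$ and $\Sigma=\sum_{g'\sim g}q_{gg'}(h)$. If $d=0$, then $\Sigma=3$. If $1\le d<10R$, then exactly one of the three edges at $b(g)$ lies in $g\triangle h$. By \eqref{eq:probe} and $\lambda\ge3/4$,
\[
\Sigma=2\lambda^d-\lambda^{d-1}\ge\lambda^{d-1}/2>0.
\]
If $d\ge10R$, then $|\Sigma|\le3\lambda^{R}\le3\tau$.

Suppose $h$ is near $g$. Then $g\triangle h$ uses at most $m/16$ colors, so it contains no path with $m$ edges. Since the girth exceeds $m$, it contains no cycle either. By \eqref{eq:path}, $d<m$. Hence $\Sigma\ge\lambda^{m-1}/2\ge1/(2e)>1/6$.

For the last claim, truncation changes $\Sigma$ by at most $3\tau$. The double sum is therefore at least $\frac12\cdot\frac16-3\tau-3\tau\ge\frac1{15}$.
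\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vc}}]
We first show that four balls $B(c_j,r_j)$ in a tree cannot realize all $16$ membership patterns. Let $p$ be the median of $c_1,c_2,c_3$. It lies on the path between any two of them, and also on the path from $c_4$ to at least one of them. After relabeling, $p$ lies on both $[c_1,c_2]$ and $[c_3,c_4]$. Suppose that $h$ belongs to exactly the first two balls and $h'$ to exactly the last two. The path from $h$ to one of $c_1,c_2$ passes through $p$; say it is the path to $c_1$. Then
\[
d(h,p)+d(p,c_1)\le r_1<d(h',c_1)\le d(h',p)+d(p,c_1).
\]
So $d(h,p)<d(h',p)$. The symmetric argument gives the reverse inequality, a contradiction. By Sauer's lemma, $k$ balls in a tree realize at most $(k+1)^3$ patterns.

Call a set of the form
\[
\{h\in G:\ d(g,h)<d(g',h),\ d(g,h)\le r\},\qquad g\sim g',\quad r\le R,
\]
a \emph{half-ball}. By \eqref{eq:probe}, the set $\{h:\bar q_e(h)>t\}$ is a half-ball if $t\ge0$, and is the complement of a half-ball if $t<0$. So if $k$ probes are pseudo-shattered, then some $k$ half-balls realize all $2^k$ patterns.

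In particular, these half-balls share a point $h_0$. They and their defining edges then lie in one graph $G$, inside the ball of radius $2R$ about $h_0$. Since $G$ has girth at least $10R$, this ball is a tree whose path metric is the graph distance of $G$. That distance equals $d$, by the remark after \eqref{eq:path}.

Removing the $k$ defining edges splits this tree into at most $k+1$ parts. Within one part, each half-ball is either empty or the trace of a ball. Every pattern other than the empty one occurs in the tree, so $2^k-1\le(k+1)^4$. This fails for $k=17$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:master}}]
Fix $\D$, $z'$ and $z$. Put $\D_s=(1-s)\D+s\delta_{z'}$ and $\Phi(s)=\E_{S\sim\D_s^n,\A}f(\A(S);z)$. The derivative of $\D_s$ is $(\delta_{z'}-\D_s)/(1-s)$. By the product rule,
\[
\Phi'(s)=\frac1{1-s}\sum_{i=1}^n\E_{S\sim\D_s^n,\A}\big[f(\A(S^{i\leftarrow z'});z)-f(\A(S);z)\big].
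\]
Hence $|\Phi'(s)|\le n\einf/(1-s)$, and
\[
\big|\Phi(\tfrac1{m+1})-\Phi(0)\big|\le n\einf\log(1+1/m)\le n\einf/m.
\]
Let $g\sim g'$. Together they have $m+1$ cells. The uniform distribution on these cells has the form $\D_{1/(m+1)}$ both for $\D=\D_g$ and for $\D=\D_{g'}$. Therefore
\begin{equation}\label{eq:close}
|L_g(z)-L_{g'}(z)|\le2n\einf/m\qquad\text{for every }z.
\end{equation}

For a probe $(u,v)$, put $a_g(u,v)=\frac12(L_g(u,v)-L_g(v,u))$, so that $a_g(v,u)=-a_g(u,v)$. Sum the hypothesis over $g$ and group the terms by undirected edges, of which there are $3|G|/2$. By \eqref{eq:close},
\[
\kappa|G|\le\sum_g\sum_{g'\sim g}a_g(g,g')=\sum_{\{g,g'\}}\big(a_g(g,g')-a_{g'}(g,g')\big)\le\frac{3|G|}2\cdot\frac{2n\einf}m.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For each $m\ge4$, let $G_m$ be the graph $G$ with $R=10m$. Let $H$ be the disjoint union of their vertex sets. Let $Z$ be the disjoint union of all their cells and probes. For $h\in G_m$ define
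\begin{equation}\label{eq:loss}
f_0(h;z)=\begin{cases}-\rho(m)&\text{if $z$ is a cell of $h$},\\ \bar q_z(h)&\text{if $z$ is a probe of $G_m$},\\ 0&\text{otherwise}.\end{cases}
\end{equation}
Let $W$ be the set of finitely supported probability vectors on $H$, and let $f(w;z)=\sum_hw_hf_0(h;z)$.

\textbf{Part 1.} Fix $z_1,\dots,z_n$. By linearity it suffices to take the supremum over $h\in H$. We bound the probes and the cells separately. By Lemma~\ref{lem:vc}, the probes contribute at most $C\sqrt n$ to $n\Rad_n$.

For the cells, let $\xi=\sum_i\sigma_i\mathbf e_{z_i}$, where the sum is over the cells in the sample and $\mathbf e_z$ is a standard basis vector. Then $\E\|\xi\|_2\le\sqrt n$. A vertex $h\in G_m$ has $m$ cells, and $\xi$ has at most $n$ nonzero entries. By Cauchy--Schwarz, the cells contribute at most
\[
\rho(m)\sqrt{\min\{m,n\}}\,\|\xi\|_2\le\rho(n)\sqrt n\,\|\xi\|_2
\]
in absolute value to $\sum_i\sigma_if_0(h;z_i)$. The inequality uses the two monotonicity properties of $\rho$. Thus $\Rad_n\le\rho(n)+C/\sqrt n\le(1+C)\rho(n)$. The same bound holds if the zero function is added to the class.

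\textbf{Part 2.} Fix $g\in G_m$, and let $\pi_g=\E_{S\sim\D_g^n,\A}\A(S)$. This is a probability vector on $H$. The minimum of $F_{\D_g}$ is $-\rho(m)$, attained at $g$. Every $h\in H$ that is not a vertex of $G_m$ near $g$ has excess risk at least $\rho(m)/16$. So $\erisk(\A)\le\rho(m)/32$ forces $\pi_g$ to have mass at least $1/2$ near $g$.

On probes of $G_m$ we have $L_g(z)=\sum_{h\in G_m}\pi_g(h)\bar q_z(h)$. By Lemma~\ref{lem:div}, the hypothesis of Lemma~\ref{lem:master} holds with $\kappa=1/15$. Hence $\einf(\A)\ge m/(45n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
The upper bounds follow from Lemma~\ref{lem:sub}, from \eqref{eq:two}, and from Part 1 of Theorem~\ref{thm:main}. Since $\einf\le2$, Part 2 with $m=91n$ gives
\[
2\Rad_n\ge\Risk_n\ge\rho(91n)/32\ge\rho(n)/(32\sqrt{91}).
\]

Next let $m$ be the least integer with $m\ge4$ and $m/n\ge\rho(m)$. By \eqref{eq:two} and Part 2,
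\[
\Cert_n\ge\min\{\rho(m)/32,\ m/(45n)\}\ge\rho(m)/45.
\]
If $m>4$, then $(m-1)/n<\rho(m-1)\le\rho(m)\sqrt{m/(m-1)}$, so $m/n\le2\rho(m)$. If $m=4$, then $m/n\le4\le8\rho(m)$. In both cases $\rho(m)+m/n\le9\rho(m)$. This proves the lower bound on $\Cert_n$.

Finally, suppose that $\rho(n)=n^{-a}$ and $\erisk(\A)\le Kn^{-a}$. For large $n$, Part 2 applies with $m=\lfloor(32K)^{-1/a}n\rfloor$ and gives $\estab(\A)=\Omega(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ball}}]
Let $J=\lceil\log_2\sqrt{2m}\rceil=O(\log n)$. Take $G$ with $R\ge10m$ so large that $\tau\le n^{-J}$.

The kernel $\lambda^{d(g,h)}$ is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$, so it is positive definite. Hence there are unit vectors $\phi_g$ in a finite-dimensional Euclidean space $E_2$ with $\ip{\phi_g}{\phi_h}=\lambda^{d(g,h)}$. For a probe $e=(g,g')$, put $x_e=m(\phi_g-\phi_{g'})$. Then
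\[
\ip{x_e}{\phi_h}=q_e(h),\qquad\|x_e\|_2=\sqrt{2m}\le2^J.
\]

\textbf{Step 1: a norm for the probes.} For $v\in E_2$, let
\[
|v|_\infty=\max_h|\ip v{\phi_h}|,\qquad |v|_1=\inf\Big\{\sum_e|c_e|:\ v=\sum_ec_ex_e\Big\}.
\]
Define
\[
K_j=\{v:\ |v|_\infty\le1,\ \|v\|_2\le2^{J-j},\ |v|_1\le n^j\}\quad(0\le j<J),\qquad K_J=\{v:\|v\|_2\le1\}.
\]
Let $K$ be the convex hull of $K_0\cup\dots\cup K_J$. It is the unit ball of a norm $\|\cdot\|_K$. It contains every $x_e$, and $|v|_\infty\le1$ on $K$. We claim that
\begin{equation}\label{eq:type}
\E\Big\|\sum_{i=1}^k\sigma_iv_i\Big\|_K\le C\sqrt k\,(\log n)^{3/2}\qquad\text{for }k\le n\text{ and }v_1,\dots,v_k\in K.
\end{equation}

Write $V=\sum_i\sigma_iv_i$, and suppose first that all the $v_i$ lie in one set $K_j$. If $j=J$, then $\E\|V\|_K\le\E\|V\|_2\le\sqrt k$. If $j<J$, then $K_{j+1}\subseteq K$ gives
\[
\|V\|_K\le|V|_\infty+2^{j+1-J}\|V\|_2+n^{-j-1}|V|_1.
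\]
The second term has expectation at most $2\sqrt k$, and the third term is at most $1$.

For the first term, write $v_i=\sum_ec_{ie}x_e$ with $\sum_{i,e}|c_{ie}|\le n^J$. Let $Q(e)$ be proportional to $\sum_i|c_{ie}|$; if all coefficients vanish there is nothing to prove. By Lemma~\ref{lem:vc}, there is a set $G_0\subseteq G$ of size at most $(Cn^J)^C$ such that every $h\in G$ has an $h_0\in G_0$ with $\E_{e\sim Q}|\bar q_e(h)-\bar q_e(h_0)|\le n^{-J}$. For this pair,
\[
|\ip V{\phi_h-\phi_{h_0}}|\le n^J(n^{-J}+2\tau)\le3.
\]
Since $|\ip{v_i}{\phi_{h_0}}|\le1$, the maximal inequality for finitely many Rademacher sums gives
\[
\E|V|_\infty\le3+\sqrt{2k\log(2|G_0|)}\le C\sqrt k\log n.
\]

In general, the left side of \eqref{eq:type} is convex in each $v_i$, so we may assume that each $v_i$ lies in some $K_j$. Group the vectors by $j$, with group sizes $k_j$. The triangle inequality and $\sum_j\sqrt{k_j}\le\sqrt{(J+1)k}$ give \eqref{eq:type}.

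\textbf{Step 2: the space.} Let $E_1$ be the Euclidean space with one coordinate for each cell, and let $B$ be its unit ball. Let $u_g\in E_1$ be $m^{-1/2}$ times the indicator of the cells of $g$. Then $\ip{u_g}{u_h}$ is the fraction of cells that $g$ and $h$ share. Put
\[
X_g=\sum_{g'\sim g}x_{gg'}\in3K,\qquad\psi_g=\Big(\frac{33}{32}u_g,\ -\frac3{16}X_g\Big)\in E_1\oplus E_2.
\]
Let $Z$ be the convex hull of $B\times\{0\}$, $\{0\}\times K$ and all the vectors $\pm\psi_g$. Let $W$ be the polar of $Z$. These are the unit balls of two dual norms.

We have $Z\subseteq2B\times K$ and $\sup_{w\in W}\ip{(u,v)}w\le\|u\|_2+\|v\|_K$. Together with \eqref{eq:type}, this proves Part 1.

\textbf{Step 3: the lower bound.} We check that $w_h=(u_h,\phi_h)$ lies in $W$. The constraints from $B$ and $K$ hold because $\|u_h\|_2=1$ and $|\cdot|_\infty\le1$ on $K$. Next, $\ip{\psi_g}{w_h}\ge-9/16$. By Lemma~\ref{lem:div},
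\[
\ip{\psi_g}{w_h}\le\begin{cases}\frac{33}{32}-\frac3{16}\cdot\frac16=1&\text{if $h$ is near $g$},\\[2pt] \frac{33}{32}\cdot\frac{15}{16}+\frac9{16}\tau<1&\text{otherwise}.\end{cases}
\]
So $w_h\in W$.

Identify a cell $z$ with $(-\mathbf e_z,0)\in Z$ and a probe $e$ with $(0,x_e)\in Z$. Then $F_{\D_g}(u,v)=-\ip{u_g}u/\sqrt m$, which equals $-1/\sqrt m$ at $w_g$. Let $(u,v)\in W$ be the mean output of $\A$ under $\D_g$. If $\erisk(\A)\le1/(66\sqrt m)$, then $\ip{u_g}u\ge65/66$. The constraint $\ip{\psi_g}{(u,v)}\le1$ now gives
\[
\ip{X_g}v\ge\frac{16}3\Big(\frac{33}{32}\cdot\frac{65}{66}-1\Big)=\frac1{12}.
\]
This is the hypothesis of Lemma~\ref{lem:master} with $\kappa=1/12$, and Part 2 follows. The last sentence of the theorem follows from \eqref{eq:two}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sgd}}]
Use the single graph $G=G_m$, and take $f_0$ from \eqref{eq:loss} with $\rho(k)=k^{-1/2}$. Let $N=|G|$, and define
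\[
c_h(z)=\frac{1-f_0(h;z)}2\in[0,1],\qquad f(w;z)=-\sum_{h\in G}c_h(z)\,w_h^2.
\]
On the unit ball this loss takes values in $[-1,0]$ and is $2$-Lipschitz and $2$-smooth.

\textbf{Part 1.} We have
\[
\sup_w\sum_i\sigma_if(w;z_i)\le\frac12\max\Big\{0,\ \max_h\sum_i\sigma_if_0(h;z_i)\Big\}+\frac12\Big|\sum_i\sigma_i\Big|.
\]
So $\Rad_n\le C/\sqrt n$, by the proof of Theorem~\ref{thm:main}. It remains to bound $\eopt$, which we do by the usual multiplicative weights argument.

Write $c_{t,h}=c_h(z_{i_t})$ and $p_{t,h}=w_{t,h}^2$. A gradient step multiplies each coordinate by $1+2\alpha c_{t,h}\ge1$. So all iterates lie on the unit sphere, and
\[
p_{t+1,h}=\frac{p_{t,h}(1+2\alpha c_{t,h})^2}{M_t},\qquad M_t=\sum_hp_{t,h}(1+2\alpha c_{t,h})^2\le1-4\alpha f(w_t;z_{i_t})+4\alpha^2.
\]
Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
\[
\log p_{t+1,h}-\log p_{t,h}\ge4\alpha\big(f(w_t;z_{i_t})-f(\mathbf e_h;z_{i_t})\big)-8\alpha^2.
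\]
Summed over $t\le T$, the left side is at most $\log N$. The empirical risk is minimized at some basis vector $\mathbf e_h$. Use this $h$, and take the expectation over the indices. Since $i_t$ is independent of $w_t$, we obtain $\eopt\le2\alpha+\log N/(4\alpha T)$. Now apply \eqref{eq:two}.

\textbf{Part 2.} Let $\pi_g(h)=\E_{S\sim\D_g^n,\A}[\A(S)_h^2]$. This measure has total mass at most $1$. Let $\nu$ be its mass near $g$, and let $s_h$ be the fraction of cells that $h$ shares with $g$. The expected excess risk under $\D_g$ is
\[
\frac12\Big(1-\sum_h\pi_g(h)\Big)+\frac1{2\sqrt m}\Big(1-\sum_h\pi_g(h)s_h\Big)\ge\frac{1-\nu}{32\sqrt m}.
\]
So $\erisk(\A)\le1/(64\sqrt m)$ gives $\nu\ge1/2$. Also $L_g(g,g')-L_g(g',g)=\sum_h\pi_g(h)\bar q_{gg'}(h)$. By Lemma~\ref{lem:div}, Lemma~\ref{lem:master} applies with $\kappa=1/30$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:improper}}]
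Put $r=\Rad_n(\Hc)+n^{-1/2}$ and $s_j=2^{-j}$. Let $J$ be the largest $j\ge1$ with $s_j\ge16r$, or $J=0$ if there is none. Then $s_J\le32r$ and $J\le\log_2n$. Let $\mathcal N(s)$ be the largest covering number of $\Hc$ at radius $s$ in the maximum norm, over all sets of at most $2n$ points. Put $b_j=1+\log\mathcal N(s_j/4)$.

\textbf{Step 1: entropy.} Let $\mathrm{fat}(s)$ be the fat-shattering dimension of $\Hc$ with margin $s$. If $s>\Rad_n(\Hc)$, then $\mathrm{fat}(s)<n$ and $\mathrm{fat}(s)\le4n\Rad_n(\Hc)^2/s^2$~\cite{sst}. Indeed, $n$ shattered points would give $\Rad_n(\Hc)\ge s$. And if $k<n$ points are shattered, then repeating each of them $\lfloor n/k\rfloor$ times gives $n\Rad_n(\Hc)\ge s\sqrt{nk}/2$ by Khintchine's inequality.

Alon et al.~\cite[Lemma 3.5]{abch} prove that $\log\mathcal N(s)\le C(1+\mathrm{fat}(s/4))\log^2(2n/s)$ for $0<s\le1$. Combining the two bounds,
\begin{equation}\label{eq:entropy}
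s_j\sqrt{b_j/n}\le Cr\log n\qquad(1\le j\le J).
\end{equation}

\textbf{Step 2: the algorithm.} For functions $h$ and $p$, let $[h]_{p,j}(x)$ be the point of $[p(x)-s_j,\,p(x)+s_j]$ closest to $h(x)$. Define
\[
V_{S,j}(p)=\inf_{h\in\Hc}F_S([h]_{p,j}),\qquad k_j=\min\big\{n,\lceil\sqrt{nb_j}\,\rceil\big\},\qquad\theta_j=\sqrt{nb_j}/s_j.
\]
Start with $p_0=0$. For $j=1,\dots,J$, do the following.
\begin{enumerate}
\item Draw $k_j$ indices independently and uniformly. Let $B_j$ be the list of the corresponding inputs.
\item By a fixed rule depending only on $B_j$, choose a list $\Hc_j\subseteq\Hc$ of size at most $\mathcal N(s_j/4)$ such that every $h\in\Hc$ is within $s_j/2$ of some member of $\Hc_j$ on all of $B_j$.
\item Give $h\in\Hc_j$ the weight $\mu_h=\exp\big(-\theta_jV_{S,j}([h]_{p_{j-1},j})\big)$. Draw independent standard exponential variables $\xi_h$, and let $h_j$ minimize $\xi_h/\mu_h$. Set $p_j=[h_j]_{p_{j-1},j}$.
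\end{enumerate}
Return $p_J$. In item 3, each $h$ is selected with probability proportional to $\mu_h$. Since $|p_j-p_{j-1}|\le s_j$, the intervals $I_j(x)=[p_j(x)-s_j,\,p_j(x)+s_j]$ are nested, and $I_0(x)=[-1,1]$.

\textbf{Step 3: stability.} Run the algorithm on twins $S,S'$ with the same seed. Suppose that the two runs agree before round $j$. With probability at least $1-k_j/n$, they also have the same $B_j$ and hence the same $\Hc_j$.

For every function $u$ with $u(x)\in I_{j-1}(x)$ for all $x$, the Lipschitz property gives
\[
\big|(F_S-F_{S'})(u)-(F_S-F_{S'})(p_{j-1})\big|\le4s_j/n.
\]
So $V_{S,j}-V_{S',j}$ varies by at most $8s_j/n$ over the candidates. With $\omega=8\theta_js_j/n$, the weights $\mu$ and $\mu'$ of the two runs satisfy $\mu'_{h'}/\mu'_h\le e^\omega\mu_{h'}/\mu_h$ for all $h,h'$. The probability that both runs select $h$ is
\[
\Big(\sum_{h'}\max\Big\{\frac{\mu_{h'}}{\mu_h},\frac{\mu'_{h'}}{\mu'_h}\Big\}\Big)^{-1}\ge e^{-\omega}\frac{\mu_h}{\sum_{h'}\mu_{h'}}.
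\]
Summing over $h$ shows that the selections differ with probability at most $\omega$.

The runs therefore first separate in round $j$ with probability at most $k_j/n+\omega\le10\sqrt{b_j/n}$. In that case both outputs lie in the common intervals $I_{j-1}(x)$, which have length $4s_j$. By \eqref{eq:entropy},
\[
\E\sup_x|\A(S)(x)-\A(S')(x)|\le40\sum_{j=1}^Js_j\sqrt{b_j/n}\le Cr\log^2n.
\]
Since $\ell$ is $1$-Lipschitz, this also bounds $\estab$.

\textbf{Step 4: the covers extend to $S$.} Fix $S$ and $h^*\in\Hc$, and let $P$ be the empirical distribution of the inputs. Write $s=s_j$ and $k=k_j$, and put
\[
\delta=\sup\big\{P(|h-h^*|>s):\ h\in\Hc,\ |h-h^*|\le s/2\text{ on }B_j\big\}.
\]
Let $t\ge8/k$, and suppose that some $h$ witnesses $\delta>t$. Draw a second sample of $k$ points from $P$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $kt/2$ points where $|h-h^*|>s$.

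On that event, consider an $s/4$-cover of $\Hc$ on the set of points in the two samples. Some element $u$ of this cover has $|u-h^*|\le3s/4$ on the whole first sample, and has $|u-h^*|>3s/4$ on at least $kt/2$ points of the second. Swap the $i$-th points of the two samples independently at random, for $i=1,\dots,k$. This preserves both the joint distribution and the cover. For a fixed $u$, the event just described has probability at most $2^{-kt/2}$ over the swaps.

Hence $\Pr(\delta>t)\le2\mathcal N(s/4)\,2^{-kt/2}$. Integrating, and using $\delta\le1$,
\[
\E\delta\le\min\{1,\ Cb_j/k_j\}\le C\sqrt{b_j/n}.
\]

\textbf{Step 5: optimization error.} Fix $S$ and condition on $p_{j-1}$. Fix any $h^*\in\Hc$. Let $h\in\Hc_j$ be within $s_j/2$ of $h^*$ on $B_j$, and let $p=[h]_{p_{j-1},j}$.

Consider a point $x$ with $|h(x)-h^*(x)|\le s_j$. We claim that $[h^*]_{p_{j-1},j-1}(x)$ lies within $s_j$ of $p(x)$. If $p(x)=h(x)$, this holds because projection onto $I_{j-1}(x)$ fixes $h(x)$ and does not increase distances. If $h(x)>p(x)$, then $p(x)=p_{j-1}(x)+s_j$ and $h^*(x)>p_{j-1}(x)$. So the projection of $h^*(x)$ lies in the upper half of $I_{j-1}(x)$, which is $[p(x)-s_j,\,p(x)+s_j]$. The case $h(x)<p(x)$ is symmetric.

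At such points, $[h^*]_{p,j}$ and $[h^*]_{p_{j-1},j-1}$ therefore agree. At all other points they differ by at most $2s_j$. Thus
\[
V_{S,j}(p)\le F_S([h^*]_{p_{j-1},j-1})+2s_j\delta.
\]
Selecting with the weights $\mu_h$ loses at most $\log|\Hc_j|/\theta_j\le s_j\sqrt{b_j/n}$ in expectation, compared with the best candidate. Take expectations, apply Step 4, and then take the infimum over $h^*$. This gives
\[
\E\big[V_{S,j}(p_j)\mid p_{j-1}\big]\le V_{S,j-1}(p_{j-1})+Cs_j\sqrt{b_j/n}.
\]
Finally, $V_{S,0}(p_0)=\inf_{\Hc}F_S$ and $F_S(p_J)\le V_{S,J}(p_J)+s_J$. Summing over $j$ and using \eqref{eq:entropy} gives $\eopt\le32r+Cr\log^2n$, which completes the proof.
\end{proof}

\end{appendices}
\end{document}
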